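# The worst-case error of penalized Langevin dynamics for log-concave targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study penalized Langevin dynamics (PLD), the Langevin diffusion with an additional drift $-\alpha(t)x$, as a sampler for a log-concave distribution on $\mathbb R^p$. Without strong convexity, the Wasserstein-2 guarantee of Karagulyan and Dalalyan for this process cannot decay faster than $t^{-1/2}$. We bound the error, for every penalty factor $\alpha$, by the solution of a scalar differential equation. The equation depends on the target only through its second moment $R^2$ and its Poincaré constant $\sigma^2$. A single target gives a matching lower bound for all penalty factors and all times. For non-increasing $\alpha$, the worst-case error equals $(R-2\tau(t)/\sigma)_++O(\sqrt{R\sigma}\log(R/\sigma))$, where $\tau(t)\le t$ is explicit. It follows that the optimal time to reach accuracy $\sigma$ is $(1+o(1))\sigma R/2$ as $R/\sigma\to\infty$. We also show that for $\alpha(t)=1/(A+2t)$ the error is of exact order $1/t$ for every target.

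## 1 Introduction

Gradient-based samplers are well understood when the target is strongly log-concave. When it is only log-concave, the contraction behind most Wasserstein guarantees is lost. A common remedy is to add a small quadratic penalty to the potential. This paper determines the worst-case error of that remedy in continuous time.

We consider densities
$$\pi(x)\propto e^{-f(x)},\qquad x\in\mathbb R^p .$$
Throughout, $f$ is convex and differentiable, $\nabla f$ is locally Lipschitz, and $e^{-f}$ is integrable. We write $\pi\in\mathcal C(R,\sigma)$ if, in addition,
$$\mu_2(\pi):=\int|x|^2\,d\pi\le R^2\qquad\text{and}\qquad C_{\mathsf P}(\pi)\le\sigma^2 .$$
Here $C_{\mathsf P}(\pi)$ is the best constant in the Poincaré inequality $\operatorname{Var}_\pi(g)\le C_{\mathsf P}\int|\nabla g|^2d\pi$. Every target belongs to such a class. Indeed, there is a universal constant $C_0$ such that
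$$C_{\mathsf P}(\pi)\le C_0^2\,\mu_2(\pi)\tag{1}$$
for every log-concave $\pi$ (Kannan et al., 1995; Bobkov, 1999). By the recent proof of the Kannan–Lovász–Simonovits conjecture (Bizeul et al., 2026, building on a criterion of Song and Zhang), $C_{\mathsf P}(\pi)$ is within a universal factor of the largest eigenvalue of the covariance matrix. We use the latter fact only to interpret our results.

Karagulyan and Dalalyan (2020) introduced the process
$$dL_t=-\big(\nabla f(L_t)+\alpha(t)L_t\big)\,dt+\sqrt2\,dB_t,\qquad L_0=0,\tag{PLD}$$
where $B$ is a standard Brownian motion. Let $\nu_t$ be the law of $L_t$. Their main theorem assumes that $f$ is $m$-strongly convex with $m\ge0$, that $\nabla f$ is globally Lipschitz, and that $\alpha$ is non-increasing and differentiable with $m+\alpha>0$. With $\beta(t)=\int_0^t(m+\alpha)$ and $\mu_2=\mu_2(\pi)$, they prove
$$W_2(\nu_t,\pi)\le\sqrt{\mu_2}\,e^{-\beta(t)}+11\mu_2\bigg\{\int_0^t\frac{|\alpha'(s)|e^{\beta(s)-\beta(t)}}{\sqrt{m+\alpha(s)}}\,ds+\frac{\alpha(t)}{\sqrt{m+\alpha(t)}}\bigg\}.\tag{2}$$
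For $m=0$ they recommend $\alpha(t)=1/(A+2t)$, which gives a bound of order $\mu_2\log t/\sqrt t$. They also show that no choice of $\alpha$ makes the right-hand side of (2) decay faster than $t^{-1/2}$.

Our main result replaces (2) by a bound that is sharp over $\mathcal C(R,\sigma)$ for each $\alpha$. In the worst case, the dynamics reduces the error at the constant speed $2/\sigma$ while the error is large, and exponentially fast once it is small. The penalty pulls the error back towards $R$ at rate $\alpha(t)$.

Section 2 states the upper bound and compares it with (2). Section 3 gives the lower bound and the resulting description of the worst-case error. Section 4 discusses earlier work, and Section 5 concludes. Section 6 proves the main theorem from three lemmas. The remaining proofs are in the appendix.

We end this introduction with notation. A *penalty factor* is a measurable, locally bounded function $\alpha:[0,\infty)\to[0,\infty)$. We write $|\cdot|$ for the Euclidean norm and $\|X\|_k=(\mathbb E|X|^k)^{1/k}$. The distance $W_2(\nu,\nu')$ is the infimum of $\|X-X'\|_2$ over $X\sim\nu$ and $X'\sim\nu'$. For $\gamma\ge0$, we set $\pi_\gamma(x)\propto e^{-\gamma|x|^2/2}\pi(x)$. Scalar differential equations and inequalities are understood almost everywhere, for absolutely continuous functions. Their right-hand sides are locally Lipschitz in the unknown, so the usual comparison principle applies.

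## 2 Convergence of penalized Langevin dynamics for an arbitrary penalty

The main theorem needs neither monotonicity nor continuity of $\alpha$, and it allows $\alpha=0$.

**Theorem 1.** *Let $\pi\in\mathcal C(R,\sigma)$ and let $\alpha$ be a penalty factor. Fix $\varepsilon\in(0,1)$ and take*
$$v=\frac{2(1-\varepsilon)}{\sigma},\qquad \ell\ge\frac{16\sigma}{\varepsilon}\log\frac e\varepsilon,\qquad r\ge R+\ell .$$
*Let $w$ solve*
$$w'(t)=-v\big(1-e^{-w(t)/\ell}\big)+\alpha(t)\big(r-w(t)\big),\qquad w(0)=r.\tag{3}$$
*Then, for every $t\ge0$,*
$$W_2(\nu_t,\pi)\le w(t)+\min\{w(t),\ell\}.\tag{4}$$

The proof is in Section 6. By comparison with constant functions, $0\le w\le r$. Neither the dimension nor a smoothness constant enters the bound. Local Lipschitz continuity of $\nabla f$ suffices, as Karagulyan and Dalalyan anticipated.

Small values of $\varepsilon$ give the sharp constant in Section 3. When only orders of magnitude matter, one can use
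$$\varepsilon=1/2,\qquad v=1/\sigma,\qquad \ell=55\sigma.\tag{5}$$

We first put the result in the form of (2), with no reference to the Poincaré constant.

**Proposition 1.** *There are universal constants $c,C>0$ with the following property. Let $f$ be $m$-strongly convex with $m\ge0$, and let $\alpha$ be a non-increasing, differentiable penalty factor. Set $\kappa=\max\{m,c/\mu_2\}$ and $\bar\beta(t)=\int_0^t(\kappa+\alpha)$. Then*
$$W_2(\nu_t,\pi)\le C\sqrt{\mu_2}\,\bigg\{e^{-\bar\beta(t)}+\int_0^t\frac{|\alpha'(s)|e^{\bar\beta(s)-\bar\beta(t)}}{\kappa+\alpha(s)}\,ds+\frac{\alpha(t)}{\kappa+\alpha(t)}\bigg\}.$$

We have $\kappa\ge m$ and $(\kappa+\alpha)^2\ge c(m+\alpha)/\mu_2$. Each term is therefore at most a universal multiple of the corresponding term of (2). When $m=0$, the first two terms gain an exponentially decaying factor, and the last one becomes linear in $\alpha(t)$ instead of proportional to $\sqrt{\alpha(t)}$.

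Keeping track of $\sigma$ gives a much better dependence on the dimension.

**Proposition 2.** *Let $\pi\in\mathcal C(R,\sigma)$, let $r=R+55\sigma$, and let $\alpha$ be non-increasing. If $s\le t$ and $\alpha(s)\le1/(2\sigma r)$, then*
$$W_2(\nu_t,\pi)\le110\,\sigma\exp\Big\{-\frac{t-s-2\sigma r}{110\,\sigma^2}\Big\}+220\,\sigma^2r\,\alpha(s).\tag{6}$$
*In particular, if $\alpha(t)=1/(A+2t)$ with $A>0$, then*
$$W_2(\nu_t,\pi)\le\frac{544\,\sigma^2r}{t}\qquad\text{for all }t\ge8\sigma r,\tag{7}$$
*and $W_2(\nu_t,\pi)\le C\mu_2^{3/2}/t$ for all $t>0$, with $C$ universal. For this penalty factor the order $1/t$ is exact for every target:*
$$0<\frac{\operatorname{Var}_\pi(|x|^2)}{8\sqrt{\mu_2}}\le\liminf_{t\to\infty}tW_2(\nu_t,\pi)\le\limsup_{t\to\infty}tW_2(\nu_t,\pi)\le1.1\,\sigma^2R.\tag{8}$$

For example, a centered isotropic target has $R=\sqrt p$ and $\sigma=O(1)$. With the penalty factor of Karagulyan and Dalalyan, (2) guarantees accuracy $\eta\le1$ after a time of order $p^2/\eta^2$, up to logarithms. By (7), the same process has this accuracy after time $O(\sqrt p/\eta)$. For $\alpha=0$, a case that (2) does not cover when $m=0$, inequality (6) gives time $O(\sqrt p+\log(1/\eta))$.

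## 3 The counterpart from below: the worst-case error

In this section $p\ge1$ is arbitrary and $R\ge2\sigma$. Put $b=\sqrt{R^2-\sigma^2}$, and let $\pi^\circ$ be the target with potential
$$f^\circ(x)=2\log\cosh\Big(\frac{x_1-b}{\sigma}\Big)+\frac{3p}{\sigma^2}\sum_{j=2}^px_j^2 .$$
Its first coordinate has a logistic distribution. The gradient of $f^\circ$ is globally Lipschitz, so this target also satisfies the assumptions behind (2).

**Theorem 2.** *The target $\pi^\circ$ belongs to $\mathcal C(R,\sigma)$. For every penalty factor and every $t\ge0$, its PLD satisfies $W_2(\nu_t,\pi^\circ)\ge z(t)$, where*
$$z'=-\frac2\sigma\min\Big\{1,\frac z\sigma\Big\}+\alpha(t)(b-z),\qquad z(0)=b.\tag{9}$$

Equations (3) and (9) have the same shape. Together they determine the worst-case error
$$\mathcal E_\alpha(t)=\sup_{\pi\in\mathcal C(R,\sigma)}W_2(\nu_t,\pi).$$
To state the result, let $y_a$, for $a>0$, be the solution of
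$$y'=-\frac2a\min\Big\{1,\frac ya\Big\}+\alpha(t)(R-y),\qquad y(0)=R.$$
Define also the effective time and the optimal sampling time,
$$\tau(t)=\int_0^t\exp\Big\{-\int_s^t\alpha\Big\}\,ds,\qquad T(\eta)=\inf\{t:\ \mathcal E_\alpha(t)\le\eta\text{ for some penalty factor }\alpha\}.$$

**Theorem 3.** *(a) For every penalty factor and every $t\ge0$,*
$$\tfrac12\,y_{\sigma/2}(t)\le\mathcal E_\alpha(t)\le58\,y_{116\sigma}(t).$$

*(b) There is a universal constant $C$ such that, for every non-increasing penalty factor and every $t\ge0$,*
$$-\sigma\le\mathcal E_\alpha(t)-\Big(R-\frac{2\tau(t)}\sigma\Big)_+\le C\sqrt{R\sigma}\,\log\frac R\sigma .$$
*The upper bound is optimal up to the logarithm: for $\alpha=0$ and $t=\sigma R/2$, the difference is at least $\sqrt{R\sigma/2}-2\sigma$.*

*(c) For $0<\eta\le\sigma$, and for $\varepsilon,\ell$ as in Theorem 1,*
$$\frac\sigma2\Big\{b-\sigma+\sigma\log\frac\sigma\eta\Big\}\le T(\eta)\le\frac{\sigma}{2(1-\varepsilon)}\Big\{R+\ell\log\frac{2e\ell}\eta\Big\}.$$
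*The upper bound is achieved with $\alpha=0$. Thus $T(\eta)$ is of order $\sigma R+\sigma^2\log(\sigma/\eta)$. Moreover, $T(\eta)=(1+o(1))\,\sigma R/2$ when $R/\sigma\to\infty$ and $\log(\sigma/\eta)=o(R/\sigma)$.*

By part (b), the only first-order effect of a non-increasing penalty is to replace $t$ by $\tau(t)\le t$. For a constant penalty $\gamma$, the effective time tends to $1/\gamma$. There is therefore a threshold at $\gamma=2/(\sigma R)$. Below it, the worst-case error eventually becomes $o(R)$ as $R/\sigma\to\infty$. If $\gamma$ exceeds it by a fixed factor, the error remains of order $R$ forever. By part (c), no penalty factor improves the leading term of the worst-case sampling time.

## 4 Prior work and outlook

The closest result is (2), which is the best explicit bound for PLD that we know of. Its proof follows the moving target $\pi_{\alpha(t)}$. One could try to improve it by using the Poincaré constant of $\pi_{\alpha(t)}$, but that constant can be much larger than $C_{\mathsf P}(\pi)$; see the discussion in Kook and Vempala (2026). The proof of Theorem 1 uses only the Poincaré inequality of $\pi$ itself.

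Other time-inhomogeneous Langevin diffusions have been analyzed in Kullback–Leibler divergence. Chehab et al. (2025) treat geometric tempering and also exhibit its limitations. Habring and Zach (2026) treat general paths. Their upper bounds use log-Sobolev inequalities, which fail for targets such as $\pi^\circ$. Guo et al. (2025) bound the error of slow annealing by the Wasserstein action of the path.

For $\alpha=0$, Chewi et al. (2020) proved $W_2^2(\nu_t,\pi)\le2C_{\mathsf P}\,\chi^2(\nu_0\|\pi)\,e^{-2t/C_{\mathsf P}}$ for a general initial law $\nu_0$. This is vacuous from a point. From the usual Gaussian start, for smooth $f$, it yields a burn-in of order $\sigma^2p$ up to logarithms.

The scale $\sigma R$ has appeared before. Kook and Vempala (2025) bound the log-Sobolev constant of a log-concave law with support of diameter $D$ by a multiple of $\sigma D$. Also, the regularization bound $\mathrm{KL}(\nu_t\|\pi)\le R^2/(4t)$ for $\alpha=0$ (Bobkov et al., 2001), combined with Salez (2025, Lemma 2), gives a mixing time of order $\sigma R$ at fixed total variation accuracy. These arguments do not cover a time-dependent penalty or identify the constant $1/2$. To our knowledge, the sharp constant and the two-sided description in Theorem 3 are new even for $\alpha=0$.

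Our proof combines several known ideas.

- Coupling two diffusions through an added drift is used by Arnaudon et al. (2006) and Hairer et al. (2011).
- Splitting an error into a transport part and a Rényi part is the principle of shifted divergences (Feldman et al., 2018; Altschuler and Chewi, 2023). Altschuler and Chewi (2024) measure the shift in an Orlicz norm.
- Lemma 1 adapts the dissipation of Rényi divergence under a Poincaré inequality (Vempala and Wibisono, 2019).
- Lemma 3 is a transport inequality of the type proved by Ding (2015); see also Liu (2020). We prove it with an explicit constant, by the Hamilton–Jacobi method of Bobkov et al. (2001).

The step specific to this paper is the choice of a saturating drift for which the comparison closes into the scalar equation (3), at any speed below the critical value $2/\sigma$.

Three questions remain open here. The first is whether the logarithm in Theorem 3(b) can be removed. The second is whether a penalty helps on smaller classes, such as centered isotropic targets, since our extremal target is far from centered. The third is the analysis of discretizations.

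## 5 Conclusion

We bounded the Wasserstein-2 error of penalized Langevin dynamics by the solution of a scalar differential equation and proved a lower bound of the same form. This determines the worst-case error for every penalty factor up to universal constants, and with the exact leading constant for non-increasing ones. The penalty factor $1/(A+2t)$ has rate exactly $1/t$. The best worst-case sampling time is asymptotically $\sigma R/2$.

## 6 Proof of Theorem 1

The process $L_{\sigma^2t}/\sigma$ is the PLD with potential $f(\sigma\,\cdot)$ and penalty factor $\sigma^2\alpha(\sigma^2\,\cdot)$. Equation (3) rescales in the same way. We may therefore assume that $\sigma=1$, so that $v=2(1-\varepsilon)$.

**An auxiliary process.** Put $\psi(x)=1-e^{-x/\ell}$. Let $Y_0\sim\pi$ be independent of $B$, and let
$$dY_t=\big(-\nabla f(Y_t)+u_t\big)\,dt+\sqrt2\,dB_t,\qquad u_t=v\,\psi(D_t)\,\frac{L_t-Y_t}{D_t},\qquad D_t=|L_t-Y_t|,\tag{10}$$
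with $u_t=0$ when $D_t=0$. The drift of the pair $(L,Y)$ is locally Lipschitz in space. Convexity gives $\langle x,\nabla f(x)\rangle\ge-|x||\nabla f(0)|$, which rules out explosion. Hence there is a unique strong solution. Writing $\rho_t$ for the law of $Y_t$, we have
$$W_2(\nu_t,\pi)\le\|D_t\|_2+W_2(\rho_t,\pi).\tag{11}$$
We will bound the first term by $w(t)$ and the second by $\min\{w(t),\ell\}$.

The noise cancels in $L-Y$, so $D$ has absolutely continuous paths. By monotonicity of $\nabla f$, and because $\langle L_t-Y_t,L_t\rangle\ge D_t(D_t-|Y_t|)$,
$$D_t'\le-v\psi(D_t)+\alpha(t)\big(|Y_t|-D_t\big)\quad\text{for almost every }t.\tag{12}$$
This also holds almost everywhere on $\{t:D_t=0\}$, where $D'_t=0$.

**The density of the auxiliary process.** The first lemma controls the effect of a bounded drift on the law of $Y_t$.

**Lemma 1.** *The law $\rho_t$ has a density $h_t$ with respect to $\pi$, and $\int h_t^2\,d\pi\le e^{v^2t/2}$. For $q\in(1,2]$, set $N_q(t)=\int h_t^q\,d\pi$ and $\omega=2(q-1)/q$. Then*
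$$N_q(t)-1\le\frac{q^2}4\int_0^t\omega e^{-\omega(t-s)}\,\mathbb E\big[|u_s|^2h_s(Y_s)^{q-1}\big]\,ds.\tag{13}$$

Apply the lemma with $q_0=1+\varepsilon/2$. The expectation in (13) is at most $v^2N_{q_0}(s)$, and
$$q_0^2v^2/4=(1+\varepsilon/2)^2(1-\varepsilon)^2\le1-\varepsilon .$$
Thus the finite number $S=\sup_{s\le t}N_{q_0}(s)$ satisfies $S\le1+(1-\varepsilon)S$. It follows that $N_{q_0}(t)\le1/\varepsilon$ for all $t$.

From now on, let
$$\delta=\frac4\ell\le\frac{\varepsilon}{4\log(e/\varepsilon)}\le\frac\varepsilon4,\qquad q=1+\delta .$$
In particular $q\le5/4$ and $qv\le2$. Jensen's inequality under $\rho_t$ gives
$$N_{1+2\delta}(t)\le N_{q_0}(t)^{4\delta/\varepsilon}\le e,\qquad N_q(t)\le N_{1+2\delta}(t)^{1/2}\le\sqrt e.\tag{14}$$

We next use the exponential integrability bound of Bobkov and Ledoux (1997, Proposition 4.1). If $C_{\mathsf P}(\pi)\le1$, $g$ is 1-Lipschitz with mean zero, and $0\le\lambda<2$, then $\int e^{\lambda g}d\pi\le(2+\lambda)/(2-\lambda)$. This gives $\int e^{q|x|}d\pi\le\frac{13}3e^{qR}$. By Hölder's inequality and $\delta/q\le1/5$,
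$$\mathbb Ee^{\delta|Y_t|}\le N_q(t)^{1/q}\Big(\int e^{q|x|}d\pi\Big)^{\delta/q}\le\sqrt e\,\Big(\frac{13}3\Big)^{1/5}e^{\delta R}\le e^{1+\delta R}.$$
Taking fourth roots, we obtain
$$1+\big\|e^{|Y_t|/\ell}-1\big\|_4\le1+e^{1/4}e^{R/\ell}\le e^{1+R/\ell}\le e^{r/\ell}\qquad\text{for all }t\ge0.\tag{15}$$

**The distance between the two processes.** The second lemma replaces the random term $|Y_t|$ in (12) by the constant $r$, with no loss in the speed $v$.

**Lemma 2.** *Inequalities (12) and (15), together with $D_0=|Y_0|$, imply that for all $t\ge0$,*
$$\|D_t\|_4\le w(t)\qquad\text{and}\qquad\|\psi(D_t)\|_4\le\psi(w(t)).$$

This bounds the first term of (11) by $w(t)$.

**The distance from the auxiliary process to the target.** We apply (13) a second time, now with $q=1+\delta$ and $\omega=2\delta/q$. The Cauchy–Schwarz inequality, Lemma 2 and (14) give
$$\mathbb E\big[|u_s|^2h_s(Y_s)^\delta\big]\le\|u_s\|_4^2\,N_{1+2\delta}(s)^{1/2}\le\sqrt e\,v^2\psi(w(s))^2 .$$
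Since $w\le r$, equation (3) implies $(\psi\circ w)'\ge-(v/\ell)\,\psi\circ w$. Moreover, $2v/\ell=\delta v/2\le\omega/2$. Therefore
$$\psi(w(s))^2\le e^{\omega(t-s)/2}\,\psi(w(t))^2\qquad\text{for }s\le t .$$
Substituting in (13) and using $qv\le2$, we get
$$N_q(t)-1\le2\sqrt e\,\psi(w(t))^2.\tag{16}$$
The last lemma converts this into a Wasserstein bound.

**Lemma 3.** *Suppose that $C_{\mathsf P}(\pi)\le\sigma^2$. Let $q\in(1,2]$ and $k=q/(q-1)$. Every probability density $h\in L^q(\pi)$ satisfies*
$$W_2^2(h\pi,\pi)\le(k+1)^2\sigma^2\big(\|h\|_{L^q(\pi)}-1\big).$$

In our case $k+1=(1+2\delta)/\delta\le3\ell/8$ and $\|h_t\|_{L^q(\pi)}\le N_q(t)$. Hence (16) yields
$$W_2(\rho_t,\pi)\le\frac{3\ell}8\,(2\sqrt e)^{1/2}\,\psi(w(t))\le\ell\,\psi(w(t))\le\min\{w(t),\ell\}.$$
Together with (11), this proves Theorem 1. ∎

# Appendix

## A Proofs of the lemmas used in Theorem 1

### A.1 Proof of Lemma 1

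*Existence of the density.* Fix $t$. Since $|u|\le v$, Girsanov's theorem gives a probability $\mathbb Q$ under which $(Y_s)_{s\le t}$ is the stationary Langevin diffusion, with
$$\frac{d\mathbb P}{d\mathbb Q}=\exp\Big\{\frac1{\sqrt2}\int_0^t\langle u_s,dB_s\rangle+\frac14\int_0^t|u_s|^2ds\Big\}.$$
Thus $h_t(Y_t)=\mathbb E_{\mathbb Q}[d\mathbb P/d\mathbb Q\mid Y_t]$, and $\int h_t^2d\pi\le\mathbb E_{\mathbb P}[d\mathbb P/d\mathbb Q]\le e^{v^2t/2}$.

*Regularity.* Let $F_s(y)=h_s(y)\,\mathbb E[u_s\mid Y_s=y]$, taking jointly measurable versions. Then $|F_s|\le vh_s$, so $F_s$ is bounded in $L^2(\pi)$ on bounded time intervals. Put $\mathcal L=\Delta-\langle\nabla f,\nabla\rangle$. For $\varphi\in C_c^\infty$, Itô's formula gives
$$\int\varphi h_t\,d\pi=\int\varphi\,d\pi+\int_0^t\!\!\int\big(h_s\,\mathcal L\varphi+\langle F_s,\nabla\varphi\rangle\big)\,d\pi\,ds.\tag{17}$$

Regard $F$ as a given source term, and let $H^1$ be the Sobolev space with weight $\pi$. By Lions' theorem (Brezis, 2011, Theorem 10.9), on each interval $[0,T]$ there is a function $\tilde h\in L^2(0,T;H^1)\cap C([0,T];L^2(\pi))$, with derivative in $L^2(0,T;(H^1)^*)$, such that $\tilde h_0=1$ and
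$$\langle\partial_t\tilde h_t,\varphi\rangle=\int\langle F_t-\nabla\tilde h_t,\nabla\varphi\rangle\,d\pi\qquad\text{for all }\varphi\in H^1.\tag{18}$$

We claim that $h=\tilde h$. The density of $\pi$ is positive and locally Lipschitz, so $\mathcal L$ is essentially self-adjoint on $C_c^\infty$ in $L^2(\pi)$ (Wielens, 1985). By (17) and (18), the difference $g=h-\tilde h$ therefore satisfies
$$\int g_t\varphi\,d\pi=\int_0^t\!\!\int g_s\,\mathcal L\varphi\,d\pi\,ds$$
for every $\varphi$ in the domain of the closure of $\mathcal L$. Let $\Pi_n$ be the spectral projection of $-\mathcal L$ onto $[0,n]$. Then $\Pi_ng_t=\int_0^t\mathcal L\Pi_ng_s\,ds$, and Gronwall's lemma gives $\Pi_ng_t=0$. Letting $n\to\infty$ proves the claim.

*The energy estimate.* Fix $a>0$. Let $\Phi(x)=(x+a)^q$ for $x\ge0$, extended to a $C^2$ function on $\mathbb R$ with bounded second derivative. By the chain rule for variational solutions, obtained by mollifying in time, $M(t)=\int\Phi(h_t)\,d\pi$ is absolutely continuous with $M'=\langle\partial_th_t,\Phi'(h_t)\rangle$. Equation (18) and Young's inequality give
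$$M'\le\frac12\int\Phi''(h_t)\big(|F_t|^2-|\nabla h_t|^2\big)d\pi=\omega\Big\{\frac{q^2}4\int(h_t+a)^{q-2}|F_t|^2d\pi-\int\big|\nabla(h_t+a)^{q/2}\big|^2d\pi\Big\}.$$
Since $q\le2$, the conditional Jensen inequality bounds the first integral in braces by $J(t):=\mathbb E[|u_t|^2h_t(Y_t)^{q-1}]$. By the Poincaré inequality and concavity of $x^{q/2}$, the second is at least
$$M(t)-\Big(\int(h_t+a)^{q/2}d\pi\Big)^2\ge M(t)-(1+a)^q .$$
Thus $\tilde M=M-(1+a)^q$ satisfies $\tilde M'\le-\omega\tilde M+\omega q^2J/4$ and $\tilde M(0)=0$. Integrating and letting $a\downarrow0$ gives (13). ∎

### A.2 Proof of Lemma 2

Set
$$G_t=e^{D_t/\ell}-1,\qquad H_t=e^{|Y_t|/\ell}-1,\qquad\bar G(t)=e^{w(t)/\ell}-1,\qquad\bar H=e^{r/\ell}-1 .$$
Inequality (15) says that $\|H_t\|_4\le\bar H$. Since $(1+G_t)\psi(D_t)=G_t$, inequality (12) becomes
$$G_t'\le-\frac v\ell G_t+\alpha(t)(1+G_t)\log\frac{1+H_t}{1+G_t}.$$
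Apply $\log x\le\theta x-1-\log\theta$ with the deterministic value $\theta(t)=(1+\bar G(t))/(1+\bar H)$. This gives the pathwise linear inequality
$$G_t'\le-\Big(\frac v\ell+\alpha(1+\log\theta)\Big)G_t+\alpha\theta H_t+\alpha(\theta-1-\log\theta).\tag{19}$$
By (3), the pair $(\bar G,\bar H)$ satisfies (19) with equality.

The coefficients in (19) are deterministic and locally bounded, and the last two terms are nonnegative. Also, $\|G_0\|_4=\|H_0\|_4\le\bar H=\bar G(0)$. Variation of constants followed by Minkowski's inequality therefore yields
$$\|G_t\|_4\le\bar G(t).$$

Now let $\Gamma:[0,\infty)\to[0,\infty)$ be differentiable, concave and non-decreasing. Its tangent line $c_0+c_1x$ at $\bar G(t)$ has $c_0,c_1\ge0$. Hence
$$\|\Gamma(G_t)\|_4\le c_0+c_1\|G_t\|_4\le\Gamma(\bar G(t)).$$
The two claims follow by taking $\Gamma(x)=\ell\log(1+x)$ and $\Gamma(x)=x/(1+x)$. ∎

### A.3 Proof of Lemma 3

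By scaling, assume $\sigma=1$. Let $\varphi$ be bounded and Lipschitz with $\int\varphi\,d\pi=0$, and put
$$Q_s\varphi(x)=\inf_y\Big\{\varphi(y)+\frac{|x-y|^2}{2s}\Big\}.$$
This function is bounded and Lipschitz in $(s,x)$, tends uniformly to $\varphi$ as $s\downarrow0$, and satisfies $\partial_sQ_s\varphi=-\frac12|\nabla Q_s\varphi|^2$ almost everywhere. Define
$$K=\frac{(k+1)^2}2,\qquad g_s=\Big(1+\frac{sQ_s\varphi}K\Big)_+,\qquad n(s)=\|g_s\|_{L^k(\pi)}.$$
The function $n$ is Lipschitz on $[0,1]$, and $n(s)=1+o(s)$ as $s\downarrow0$ because $\varphi$ has mean zero. We show that $n(1)\le1$.

Almost everywhere on $\{g_s>0\}$ we have $s\,\partial_sg_s=g_s-1-\frac K2|\nabla g_s|^2$. Multiply by $g_s^{k-1}$ and integrate. By the choice of $K$, for almost every $s$,
$$s\,n^{k-1}n'=n^k-\int g_s^{k-1}d\pi-\int\big|\nabla g_s^{(k+1)/2}\big|^2d\pi .$$
Let $d=n^{k-1}-\int g_s^{k-1}d\pi$, which is nonnegative by Hölder's inequality. We also have $\int g_s^{(k+1)/2}d\pi\le n^{(k+1)/2}$. The Poincaré inequality and then $\int g_s^{k-1}(g_s-n)^2d\pi\ge0$ give
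$$\int\big|\nabla g_s^{(k+1)/2}\big|^2d\pi\ge\int g_s^{k+1}d\pi-n^{k+1}\ge n^2d .$$
Consequently,
$$s\,n^{k-1}n'\le n^k-n^{k-1}+(1-n^2)d .$$
Thus $sn'\le n-1$ almost everywhere on $\{n\ge1\}$, so $(n(s)-1)_+/s$ is non-increasing. Its limit at zero is zero, and therefore $n(1)\le1$.

By Hölder's inequality,
$$\int Q_1\varphi\;h\,d\pi\le K\Big(\int g_1h\,d\pi-1\Big)\le K\big(\|h\|_{L^q(\pi)}-1\big).$$
By Kantorovich duality, the supremum of the left-hand side over $\varphi$ is $\frac12W_2^2(h\pi,\pi)$. ∎

## B Proofs of Propositions 1 and 2

### B.1 Proof of Proposition 1

Take $R=\sqrt{\mu_2}$ and $\sigma=C_0R$, which is allowed by (1). Use the parameters (5) and $r=R+\ell$. Since $1-e^{-x}\ge x/(1+x)$ and $w\le r$,
$$w'\le-(\kappa_0+\alpha)w+\alpha r,\qquad\kappa_0=\frac1{\sigma(r+\ell)}=\frac c{\mu_2},$$
where $c=1/(C_0(1+110C_0))$. If $m\le\kappa_0$, Theorem 1 therefore gives
$$W_2(\nu_t,\pi)\le C\sqrt{\mu_2}\Big\{e^{-\bar\beta(t)}+\int_0^t\alpha(s)e^{\bar\beta(s)-\bar\beta(t)}ds\Big\}\tag{20}$$
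with $C=2(1+55C_0)$.

For any $m\ge0$ we can also use (10) with $u=0$. Then $Y$ is stationary and $D'\le-(m+\alpha)D+\alpha|Y|$. Minkowski's inequality gives
$$W_2(\nu_t,\pi)\le\sqrt{\mu_2}\Big\{e^{-\beta(t)}+\int_0^t\alpha(s)e^{\beta(s)-\beta(t)}ds\Big\}\le\sqrt{\mu_2}.\tag{21}$$
This proves (20) when $m>\kappa_0$.

Finally, write $\alpha e^{\bar\beta}=\frac\alpha{\kappa+\alpha}(e^{\bar\beta})'$ in (20) and integrate by parts. The boundary term at zero is nonpositive, and $|(\frac\alpha{\kappa+\alpha})'|\le\frac{|\alpha'|}{\kappa+\alpha}$. This gives the stated bound. ∎

### B.2 Proof of Proposition 2

*The non-asymptotic bounds.* Use (5) and let $\bar G=e^{w/\ell}-1$. On $[s,t]$ we have $\alpha r\le\alpha(s)r\le v/2$, so
$$\ell\,\bar G'\le-v\bar G+\alpha(s)\,r\,(1+\bar G)\le-\frac v2\bar G+\alpha(s)\,r .$$
Since $\bar G(s)\le e^{r/\ell}$,
$$\bar G(t)\le\exp\Big\{\frac r\ell-\frac{v(t-s)}{2\ell}\Big\}+\frac{2r\alpha(s)}v .$$
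Theorem 1 gives $W_2(\nu_t,\pi)\le2w(t)\le2\ell\,\bar G(t)$, which is (6).

Now let $\alpha(t)=1/(A+2t)$ and $t\ge8\sigma r$. Take $s=t/2$, so that $\alpha(s)\le1/t$. Using $e^{-x}\le1/(ex)$ and $55\sigma\le r$, the first term of (6) is at most
$$110\,\sigma e^{-t/(440\sigma^2)}\le324\,\sigma^2r/t .$$
This proves (7). For the bound valid at all times, take $R=\sqrt{\mu_2}$ and $\sigma=C_0R$. Use (7) when $t\ge8\sigma r$ and (21) otherwise.

*The exact order.* Let $V=\operatorname{Var}_\pi(|x|^2)$. This is positive, and the Poincaré inequality gives $V\le4\sigma^2R^2$. Differentiation under the integral sign yields
$$\frac d{d\gamma}\mu_2(\pi_\gamma)=-\frac12\operatorname{Var}_{\pi_\gamma}(|x|^2).\tag{22}$$
By (22) and (1), $\pi_\gamma\in\mathcal C(R,C_0R)$ for all $\gamma\ge0$.

Fix a large $t$. On $[0,t]$, the process $L$ is also the PLD for the target $\pi_{\alpha(t)}$ with penalty factor $(\alpha-\alpha(t))_+$. Apply (6) to this representation with $s=t-\sqrt t$. Since $\alpha(s)-\alpha(t)=O(t^{-3/2})$, we get
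$$W_2(\nu_t,\pi_{\alpha(t)})=O(t^{-3/2}).\tag{23}$$

It remains to estimate $W_2(\pi_\gamma,\pi)$ as $\gamma\downarrow0$. The triangle inequality and (22) give
$$W_2(\pi_\gamma,\pi)\ge\sqrt{\mu_2(\pi)}-\sqrt{\mu_2(\pi_\gamma)}=\frac{\gamma V}{4\sqrt{\mu_2}}+o(\gamma).$$
For $h=d\pi_\gamma/d\pi$, dominated convergence shows that $(h-1)/\gamma\to-(|x|^2-\mu_2)/2$ in $L^2(\pi)$. Hence $\|h\|_{L^2(\pi)}-1=\gamma^2V/8+o(\gamma^2)$. Lemma 3 with $q=2$ gives
$$W_2(\pi_\gamma,\pi)\le3\sigma\gamma\sqrt{V/8}+o(\gamma)\le\frac3{\sqrt2}\,\sigma^2R\,\gamma+o(\gamma).$$
Taking $\gamma=\alpha(t)\sim1/(2t)$ and using (23) proves (8). ∎

## C The worst-case error

### C.1 Proof of Theorem 2

*Membership in the class.* The density $\frac12\cosh^{-2}x$ has mean zero and variance $0.822\ldots<5/6$. Each Gaussian coordinate of $\pi^\circ$ has variance $\sigma^2/(6p)$. Thus $\mu_2(\pi^\circ)\le b^2+\sigma^2=R^2$.

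For a locally Lipschitz function $g$ on $\mathbb R$ and $x\ge0$, the Cauchy–Schwarz inequality gives
$$(g(x)-g(0))^2\le\sinh x\int_0^x\frac{g'(y)^2}{\cosh y}\,dy .$$
Since $\int_y^\infty\sinh x\cosh^{-2}x\,dx=1/\cosh y$, Fubini's theorem yields
$$\int_0^\infty\frac{(g(x)-g(0))^2}{\cosh^2x}\,dx\le\int_0^\infty\frac{g'(y)^2}{\cosh^2y}\,dy .$$
The same holds on the negative half-line. So this density has Poincaré constant at most one. Scaling and tensorization give $C_{\mathsf P}(\pi^\circ)\le\sigma^2$.

*The lower bound.* Let $\phi(x)=(2/\sigma)\tanh(x/\sigma)$. The process $Z_t=b-L_{t,1}$, built from the first coordinate of $L$, solves
$$dZ_t=\big\{-\phi(Z_t)+\alpha(t)(b-Z_t)\big\}\,dt-\sqrt2\,dB_{t,1},\qquad Z_0=b.\tag{24}$$
Let $Z^0$ solve the same equation with $b$ replaced by zero, both in the drift and in the initial condition. Since $\phi$ is odd, $Z_t^0$ has a symmetric law. Hence $\mathbb EZ^0_t=\mathbb E\phi(Z^0_t)=0$.

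The two processes are driven by the same noise, so pathwise comparison gives $Z_t\ge Z_t^0$. As $\phi$ is $(2/\sigma^2)$-Lipschitz,
$$\mathbb E\phi(Z_t)=\mathbb E\big[\phi(Z_t)-\phi(Z_t^0)\big]\le\frac2{\sigma^2}\,\mathbb EZ_t .$$
We also have $\mathbb E\phi(Z_t)\le2/\sigma$. Taking expectations in (24) shows that $\mathbb EZ_t$ is a supersolution of (9). The first coordinate of $\pi^\circ$ has mean $b$, so
$$W_2(\nu_t,\pi^\circ)\ge\mathbb EZ_t\ge z(t).\qquad∎$$

### C.2 Proof of Theorem 3

We use $0\le z\le b$ and $b\ge\max\{R-\sigma,\sqrt3R/2\}$.

*Part (a).* Since $1\le R/b\le2$, the function $\tilde z=Rz/b$ satisfies
$$\tilde z'\ge-\frac4\sigma\min\Big\{1,\frac{2\tilde z}\sigma\Big\}+\alpha(R-\tilde z),\qquad\tilde z(0)=R .$$
Hence $z\ge\tilde z/2\ge y_{\sigma/2}/2$, and Theorem 2 gives the lower bound.

For the upper bound, use (5) with $r=29R$, which is at least $R+55\sigma$. Since $1-e^{-x}\ge\frac12\min\{1,x\}$, the function $\tilde w=w/29$ satisfies
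$$\tilde w'\le-\frac1{58\sigma}\min\Big\{1,\frac{\tilde w}{116\sigma}\Big\}+\alpha(R-\tilde w),\qquad\tilde w(0)=R .$$
Thus $\mathcal E_\alpha\le2w\le58\,y_{116\sigma}$.

*Part (b).* Equation (9) gives $(b-z)'\le2/\sigma-\alpha(b-z)$. Therefore $z(t)\ge(b-2\tau(t)/\sigma)_+$, which proves the lower bound.

For the upper bound, take $\ell=16\sigma\varepsilon^{-1}\log(e/\varepsilon)$ and $r=R+\ell$. Since $\alpha$ is non-increasing and $w\le r$, each shift $w(\cdot+a)$ with $a>0$ is a subsolution of (3) with initial value at most $r$. So $w$ is non-increasing.

Suppose that $w(t)>\ell\log(1/\varepsilon)$. Then $w'\le-(1-\varepsilon)v+\alpha(r-w)$ on all of $[0,t]$, and integration gives
$$w(t)\le R+\ell-(1-\varepsilon)^2\,\frac{2\tau(t)}\sigma\le\Big(R-\frac{2\tau(t)}\sigma\Big)_++2\varepsilon R+\ell .$$
Whether or not this case occurs, (4) yields
$$\mathcal E_\alpha(t)\le\Big(R-\frac{2\tau(t)}\sigma\Big)_++2\varepsilon R+\ell\Big(2+\log\frac1\varepsilon\Big).$$
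Choose $\varepsilon=\sqrt{\sigma/R}\,\log(R/\sigma)$, which lies in $(0,2/e]$. Uniformly over $R\ge2\sigma$, we have $\log(e/\varepsilon)=O(\log(R/\sigma))$ and hence $\ell=O(\sqrt{R\sigma})$. The upper bound follows.

For the last assertion, take $\alpha=0$ and $t=\sigma R/2$, so that $(R-2\tau(t)/\sigma)_+=0$. Equation (24) gives
$$Z_t\ge b-R-\sqrt2B_{t,1}\ge-\sigma-\sqrt2B_{t,1}.$$
Therefore $\|Z_t\|_2\ge\|(-\sqrt2B_{t,1})_+\|_2-\sigma=\sqrt t-\sigma$. For $X\sim\pi^\circ$ we have $\|b-X_1\|_2\le\sigma$. It follows that $W_2(\nu_t,\pi^\circ)\ge\sqrt t-2\sigma$.

*Part (c).* Since $z\le b$, the solution of (9) is smallest when $\alpha=0$. In that case it reaches $\sigma$ at time $\sigma(b-\sigma)/2$ and then decays exponentially at rate $2/\sigma^2$. This gives the lower bound on $T(\eta)$.

For $\alpha=0$ and $r=R+\ell$, equation (3) has the explicit solution
$$e^{w(t)/\ell}-1=(e^{r/\ell}-1)\,e^{-vt/\ell}.$$
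Thus $\mathcal E_0(t)\le2w(t)\le2\ell\,e^{(R+\ell-vt)/\ell}$. This is at most $\eta$ once $vt\ge R+\ell\log(2e\ell/\eta)$, which is the upper bound.

The order of $T(\eta)$ follows from the choice (5) and $b-\sigma\ge R/3$. For the asymptotic equivalence, fix $\varepsilon$ and $\ell/\sigma$, let $R/\sigma\to\infty$, and then let $\varepsilon\downarrow0$. ∎
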